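# The total amount of good moved by the Equalization Method for the Nonlinear Generalized Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Equalization Method solves the Nonlinear Generalized Transportation Problem (NGTP) by repeatedly shifting good between two routes of one supply point. We ask how much good is shifted during the whole, possibly infinite, run. For convex quadratic costs we prove that the total is at most the total supply times a polynomial in the numbers of supply points and destinations. The polynomial does not depend on the cost coefficients, the supplies, the multipliers or the accuracy. The bound extends to convex polynomial costs of degree $d$, with an extra factor $d^2$, and to all differentiable convex costs if the steps are safeguarded by halving. In these cases the plans converge to a single optimal plan. The main tool is a bound on the total displacement of a generalized flow polytope under shrinking capacities. Its analogue for general polytopes is false.

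**Key words:** Nonlinear Generalized Transportation Problem, Equalization Method, generalized flows, path length, convergence of iterates.

## 1. Introduction

In the Generalized Transportation Problem, the amount sent along a route is multiplied by a given factor before it arrives (see Ahuja et al. [1, Chapter 15]). Anholcer [2] studied the variant with convex costs and proposed the Equalization Method for it. The convergence theorem of [2] concerns accumulation points. It leaves open whether the same good can be reassigned over and over.

We study the sum $\Lambda$ of all the amounts moved by the method. If every step is carried out as a revision of an existing plan, then $\Lambda$ is the volume of the revisions. Any plan can be turned into any other by moving at most the total supply $A$, so $\Lambda/A$ measures how wasteful the method is. A run may be very long when the costs are badly conditioned. Moreover, the multipliers act as levers: a tiny correction on one route may require a large change on another. One might therefore expect $\Lambda/A$ to be unbounded even for problems of a fixed size.

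We show that, with $m$ supply points and $n$ destinations,

$$\Lambda=O\big(\theta^{-1}m^3n^4(m+n)^2\log^3(m+n)\big)\cdot A, \tag{1}$$

where the implied constant is absolute. For the unmodified method one may take $\theta=1/2$ if the costs are convex quadratic, and $\theta=1/(2(d-1)^2)$ if they are convex polynomials of degree at most $d$, where $d\ge2$. For arbitrary differentiable convex costs we add a step-halving safeguard and take $\theta=1/4$.

Linear convergence of coordinate descent was proved by Luo and Tseng [10]. Rates for greedy transfers under a single resource constraint were given by Ramesh et al. [13] and by Jiang and Wen [8]. Length bounds derived from such rates depend on the curvature of the costs and, in general, on condition numbers of the constraints.

Attouch et al. [3] deduce finite length from the Kurdyka–Łojasiewicz inequality, with a bound that depends on the function. Bolte et al. [4] related this inequality to the distances between sublevel sets, an idea that we use in Section 5. They also showed that it can fail for smooth convex functions. Bolte and Pauwels [5] constructed smooth convex functions on which exact coordinate minimization does not converge.

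For the Euclidean gradient flow of an arbitrary convex function, Manselli and Pucci [11] obtained a length bound with a factor that is at least exponential in the dimension. Gupta et al. [7] gave better bounds for special classes, including separable functions without coupling constraints. Linear generalized flow problems can be solved in time independent of the multipliers (Dadush et al. [6]), but this gives no information on the trajectory of a descent method. We know of no earlier polynomial length bound for NGTP that is independent of the costs, even for fixed multipliers.

Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the theorem on shrinking capacities, and Section 5 derives (1) from it. Two examples are given in Section 6, and open questions in Section 7.

## 2. Formulating the problem

Let $a_i>0$ be the supplies, $A=\sum_i a_i$, and let $r_{ij}>0$ be the multipliers. With a slack column $n+1$, the problem is

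$$\begin{aligned}
&\min\ f(x)=\textstyle\sum_{i=1}^m\sum_{j=1}^n c_{ij}(x_{ij})+\sum_{j=1}^n f_j(x_j)\\
&\textstyle\sum_{i=1}^m r_{ij}x_{ij}=x_j,\quad j=1,\dots,n,\\
&\textstyle\sum_{j=1}^{n+1}x_{ij}=a_i,\quad i=1,\dots,m,\\
&x_{ij}\ge0 .
\end{aligned}$$

There are $N=m(n+1)+n$ variables. The *range* of $x_{ij}$ is $[0,a_i]$, and that of $x_j$ is $[0,\sum_i r_{ij}a_i]$. Each cost is convex and differentiable on the range of its variable, so its derivative is continuous. We put $c_{i,n+1}=f_{n+1}=0$ and $r_{i,n+1}=1$. A feasible solution is called a *plan*, and $f^*$ is the optimal value.

For a plan $x$ define

$$k_{ij}=c'_{ij}(x_{ij})+r_{ij}f'_j(x_j),\qquad v_i=\min_j k_{ij},\qquad w_i=\max\{k_{ij}\mid x_{ij}>0\}-v_i,$$

and $w(x)=\max_i w_i$. By the KKT conditions, $x$ is optimal if and only if $w(x)=0$.

The amount of good moved in passing from $x$ to $x'$ is $\|x-x'\|=\frac12\sum_{i,j}|x_{ij}-x'_{ij}|$, which is at most $A$. Convexity gives

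$$f(x)-f(x')\le\sum_{i,j}(k_{ij}-v_i)(x_{ij}-x'_{ij})\le w(x)\,\|x-x'\|. \tag{2}$$

## 3. The algorithm

We let the method of [2] run until the plan is exactly optimal. A run with the stopping rule $w(x)<\varepsilon$ is an initial part of this one.

**Algorithm 1** (Equalization Method)

*Step 1.* Place all supplies in the slack column.

*Step 2.* If $w(x)=0$, stop. Otherwise choose a row $i$ with $w_i=w(x)$. In this row choose a positive cell $j^\star$ with the largest $k_{ij}$ and a cell $j^{\star\star}$ with the smallest $k_{ij}$. Break ties by the smallest index.

*Step 3.* Let $\varphi(\tau)$ be the value of $k_{ij^\star}-k_{ij^{\star\star}}$ after $\tau$ units are moved from $j^\star$ to $j^{\star\star}$. Let $\lambda$ be the first zero of $\varphi$ in $[0,x_{ij^\star}]$, or $\lambda=x_{ij^\star}$ if there is none. Move $\lambda$ units and return to Step 2.

The move lowers the objective by $\int_0^\lambda\varphi$. In the *safeguarded* method, $\lambda$ is halved before the move until this decrease is at least $\lambda w(x)/4$. This is Armijo's rule, and it terminates because $\varphi$ is continuous and $\varphi(0)=w(x)$.

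A step from a non-optimal plan $x$ to a plan $x'$ is *$\theta$-efficient*, for $\theta>0$, if

$$f(x)-f(x')\ge\theta\,w(x)\,\|x-x'\|. \tag{3}$$

Safeguarded steps are $\frac14$-efficient for all costs.

**Lemma 3.1.** *The steps of the unmodified method are $\theta$-efficient*

*(a) with $\theta=1/(2(d-1)^2)$, if all costs are polynomials of degree at most $d$, where $d\ge2$;*

*(b) with $\theta=1/(2+2Q\max_i a_i)$, if the costs are of class $C^3$ and satisfy $|c'''_{ij}|\le Qc''_{ij}$ and $r_{ij}|f'''_j|\le Qf''_j$ on their ranges.*

*Proof.* Write $w=w(x)$. On $[0,\lambda]$ we have $0\le\varphi\le w=\varphi(0)$. If $|\varphi'|\le Bw/\lambda$ for some $B\ge1$, then $\int_0^\lambda\varphi\ge w\lambda/(2B)$.

In case (a), Markov's inequality for the polynomial $\varphi-w/2$ gives $B=(d-1)^2$. In case (b) we have $|\varphi''|\le Q|\varphi'|$, so for every $\tau\in[0,\lambda]$,

$$w\ge\int_0^\lambda|\varphi'|\ge|\varphi'(\tau)|\int_0^\lambda e^{-Q|s-\tau|}ds\ge\frac{\lambda|\varphi'(\tau)|}{1+Q\lambda}.$$

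Hence $B=1+Q\max_i a_i$ suffices. □

In particular, the safeguard is never active for quadratic costs. The exponential test problems of [2] satisfy (b) with $Q=0.54$ and $a_i<20$, so their steps are $\frac1{24}$-efficient.

## 4. Shrinking capacities

Consider a directed network without loops, with $V$ nodes and $M$ arcs. One node is the *root*. Each arc $e=(p,q)$ has a multiplier $\gamma_e>0$ and a weight $\omega_e\ge0$. When $h_e$ units leave $p$ along $e$, the amount $\gamma_eh_e$ arrives at $q$. A *circulation* is a vector $h$ for which inflow equals outflow at every node other than the root.

A *potential* is a vector $y$ on the nodes that vanishes at the root. The *prices* of $e=(p,q)$ are $y_p$ at its tail and $\gamma_ey_q$ at its head. Their difference is $z_e(y)=y_p-\gamma_ey_q$. For every circulation and every potential,

$$\sum_e h_ez_e(y)=0. \tag{4}$$

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Then

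$$z_e(y\vee y')\text{ and }z_e(y\wedge y')\text{ lie between }z_e(y)\text{ and }z_e(y'),\text{ and add up to }z_e(y)+z_e(y'). \tag{5}$$

This is the familiar submodular structure of dual network problems (see Topkis [14]).

Let $h$ be a circulation with $0\le h\le u$. The *residual arcs* of $(h,u)$ are the arcs with $h_e<u_e$, traversed forwards, and the arcs with $h_e>0$, traversed backwards. For a residual arc, let $\alpha(y)$ be the price of the underlying arc at the end where the traversal starts. Let $\beta(y)$ be the price at the other end, and $\omega$ the weight. We call $y$ *admissible* for $(h,u)$ if $\alpha(y)-\beta(y)\le\omega$ on every residual arc.

Each reduction of the capacities will be certified by an admissible potential. We shall follow the coordinatewise maximum of such certificates. The tolerance $\omega$ could cause a new error at every update of the maximum, so we first remove it at all but polynomially many scales of prices. These scales are counted by the following lemma of Goemans, published in [12].

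**Lemma 4.1.** *Let $b\in\mathbb R^M$ and $\sigma^1,\dots,\sigma^T\in\{-1,0,1\}^M$. If $0<\sigma^{t+1}\cdot b\le\frac12\,\sigma^t\cdot b$ for all $t<T$, then $T=O(M\log 2M)$.*

A *signed sum* is a number $\sum_e\sigma_e\ln\gamma_e$ with $\sigma\in\{-1,0,1\}^M$. Let $H$ consist of $1/2$ and all integer powers of two $\eta\le1/2$ such that $[\eta,2\eta)$ contains a signed sum. Applying Lemma 4.1 to every second one of these intervals gives

$$|H|=O(M\log 2M). \tag{6}$$

A potential $y\ge0$ is *clean* for $(h,u)$ if every residual arc with $\alpha(y)>\beta(y)$ satisfies one of the following conditions:

- (C1) $\alpha(y)\le4V\omega$;
- (C2) for some $\eta\in H$, both $\eta\,\alpha(y)\le2V\omega$ and $\alpha(y)-\beta(y)\le6\eta\,\beta(y)$.

Multiplying a clean potential by a number in $(0,1]$ keeps it clean.

**Lemma 4.2.** *Let $y\ge0$ be admissible for $(h,u)$, and let $e_0=(p,q)$ be an arc with $\zeta=z_{e_0}(y)>0$. There are $\eta\in H$ and a clean potential $y^\circ$ such that*

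$$\frac{\zeta}{12\eta}\le y^\circ_p\le\frac{\zeta}{4\eta},\qquad z_{e_0}(y^\circ)\ge\frac\zeta{24}.$$

*Proof.* Put $\xi=\zeta/y_p\in(0,1]$, and let $\eta$ be the least element of $H$ greater than $\xi/4$. By the definition of $H$, every signed sum that is at least $\xi/2$ is at least $\eta$. Put $\mu=\xi/(4\eta)<1$ and $y'=\mu y$, so that $y'_p=\zeta/(4\eta)$.

Form an auxiliary graph from the residual arcs with $\alpha(y')>4V\omega$. For such an arc let $\rho=\omega/\alpha(y')<1/(4V)$. Admissibility gives $\beta(y')\ge(1-\mu\rho)\alpha(y')>0$, so

$$\ell:=\ln\frac{\beta(y')}{\alpha(y')}\ge-2\mu\rho .$$

Give the arc the length $\ell+\epsilon$, where

$$\epsilon=3\max\{\eta'\in H\cup\{0\}\mid\eta'\le2V\rho\}\le 3/4 .$$

If $y_q>0$, add an extra arc from $q$ to $p$. For this arc put $\ell=\ln\big(y_p/(\gamma_{e_0}y_q)\big)\ge\xi$, and give it the length $\ell-\eta$.

We claim that no simple cycle has negative length. The sum $L$ of the numbers $\ell$ on a cycle is a signed sum, since the potentials cancel. Take the residual arc of the cycle with the largest $\rho$, and call its parameters $\rho_*,\epsilon_*$. Then $L\ge-2V\rho_*>-1/2$. If $L<0$, some $\eta'\in H$ satisfies $\eta'\le|L|<2\eta'$, and hence $\epsilon_*\ge3\eta'$. So in all cases

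$$L+\tfrac23\epsilon_*\ge0. \tag{7}$$

This settles the cycles that avoid the extra arc. For the others it suffices to show $L+\epsilon_*\ge\eta$. If $L\ge\xi/2$, then $L\ge\eta$. Otherwise $\xi-2V\mu\rho_*\le L<\xi/2$, which gives $\eta<V\rho_*$. Then $\epsilon_*/3\ge\eta$, and (7) completes the claim.

Let $\phi_v$ be the least length of a path starting at node $v$, the empty path included. The residual arcs of a simple path contribute at least $-1/2$, and so does the extra arc. Hence $-1\le\phi_v\le0$.

Put $y^\circ_v=y'_v\exp(\phi_v)$. The bounds on $y_p^\circ$ follow. The shortest path inequality on the extra arc gives $\gamma_{e_0}y^\circ_q\le\exp(-\eta)y^\circ_p$, and this is also true if $y_q=0$. Therefore $z_{e_0}(y^\circ)\ge\eta y^\circ_p/2\ge\zeta/24$.

Residual arcs outside the auxiliary graph satisfy (C1), because $y^\circ\le y'$. On the others, the shortest path inequality gives $\alpha(y^\circ)\le\exp(\epsilon)\beta(y^\circ)\le(1+2\epsilon)\beta(y^\circ)$. If $\alpha(y^\circ)>\beta(y^\circ)$, then $\epsilon/3\in H$, and (C2) holds with this element. □

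Define

$$J(u,y)=\sum_e u_e\,z_e(y)^+,\qquad R_e(\pi)=6\sum_{\eta\in H:\ \eta\pi\le2V\omega_e}\eta\pi .$$

**Lemma 4.3.** *Let $y$ be clean for $(h,u)$ and let $\bar y\ge0$ be a potential. Then*

$$J(u,\bar y\vee y)\le J(u,\bar y)+\sum_e u_e\sum_\pi R_e(\pi),$$

*where $\pi$ runs over the prices of $e$ under $y$ at those ends $v$ for which $y_v>\bar y_v$.*

*Proof.* Let $\Delta=(y-\bar y)^+$. By (4), the increase of $J$ is the sum over all arcs of

$$X_e=u_e\big[z_e(\bar y+\Delta)^+-z_e(\bar y)^+\big]-h_ez_e(\Delta).$$

If $\Delta$ vanishes at both ends of $e$, then $X_e=0$. Otherwise let $\pi$ be the largest price of $e$ under $y$ at an end where $\Delta>0$. It suffices to show that $X_e\le u_eR_e(\pi)$.

Since $0\le h_e\le u_e$, we have

$$X_e\le u_e|z_e(\Delta)|\le u_e\pi. \tag{8}$$

Next, the function $\psi(z)=u_ez^+-h_ez$ is convex and nonnegative. So (5) gives

$$X_e=\psi(z_e(\bar y\vee y))-\psi(z_e(\bar y))\le\psi(z_e(y))-\psi(z_e(\bar y\wedge y))\le\psi(z_e(y)). \tag{9}$$

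The last expression is zero unless $e$ gives a residual arc with $\alpha(y)>\beta(y)$, and then it is at most $u_e(\alpha(y)-\beta(y))$.

If this residual arc satisfies (C1), then $\pi\le4V\omega_e$. The term $\eta=1/2$ gives $R_e(\pi)\ge\pi$, and we use (8). If it satisfies (C2), then $\beta(y)\le\pi\le\alpha(y)$ gives $\eta\pi\le2V\omega_e$ and $\alpha(y)-\beta(y)\le6\eta\pi\le R_e(\pi)$, and we use (9). □

**Lemma 4.4.** *Let $u^1\ge\dots\ge u^T$, with $\sum_e\omega_eu^1_e\le D$. For each $t$, let $h^t$ be a circulation with $0\le h^t\le u^t$, and let $y^t\ge0$ be admissible for $(h^t,u^t)$. Suppose that for some arc $e_0=(p,q)$ the numbers $\zeta_t=z_{e_0}(y^t)$ are positive, and*

$$\zeta_{t+1}\ge12\zeta_t,\qquad u^{t+1}_{e_0}\le\tfrac12u^t_{e_0}\qquad(t<T).$$

*Then $\sum_t\zeta_tu^t_{e_0}=O(|H|^2V^2D)$.*

*Proof.* Apply Lemma 4.2 to each $y^t$ and split the sequence according to the resulting $\eta$. Subsequences inherit the assumptions. It is therefore enough to prove the bound $O(|H|V^2D)$ when $\eta$ is the same for all $t$.

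Let $y^{t\circ}$ be the clean potentials. Put $\bar y^0=0$ and $\bar y^t=\bar y^{t-1}\vee(\chi_ty^{t\circ})$. Here $\chi_t$ is chosen among the $V+1$ numbers $2^{-i/V}$, $i=0,\dots,V$, so that no node satisfies

$$\bar y^{t-1}_v<\chi_ty^{t\circ}_v<2^{1/V}\bar y^{t-1}_v .$$

Such a choice exists, since each node excludes at most one value. Thus, whenever a positive coordinate of $\bar y$ increases, it grows by a factor of at least $2^{1/V}$.

Fix an end of an arc $e$ and some $\eta'\in H$. The prices $\pi$ charged to this end in successive applications of Lemma 4.3 grow by factors of at least $2^{1/V}$. So the terms $\eta'\pi$ that do not exceed $2V\omega_e$ add up to at most

$$\frac{2V\omega_e}{1-2^{-1/V}}\le4V^2\omega_e .$$

Summing over the arcs, their two ends and the elements of $H$, we obtain

$$\sum_t\big[J(u^t,\bar y^t)-J(u^t,\bar y^{t-1})\big]\le48|H|V^2D. \tag{10}$$

We now bound the left side from below. The number $\chi_ty^{t\circ}_p$ lies between $\zeta_t/(24\eta)$ and $\zeta_t/(4\eta)$. By the growth of $\zeta_t$, it is at least $2\bar y^{t-1}_p$. Also $\gamma_{e_0}\bar y^{t-1}_q\le\bar y^{t-1}_p$, by (5) and induction. Hence

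$$z_{e_0}(\bar y^t)\ge\min\{\chi_tz_{e_0}(y^{t\circ}),\ \chi_ty^{t\circ}_p/2\}\ge\zeta_t/48 .$$

With $u^{T+1}=0$, the left side of (10) equals

$$\sum_t\big[J(u^t,\bar y^t)-J(u^{t+1},\bar y^t)\big]\ge\sum_t(u^t_{e_0}-u^{t+1}_{e_0})\frac{\zeta_t}{48}\ge\frac1{96}\sum_t\zeta_tu^t_{e_0}.\qquad\square$$

**Theorem 4.5.** *Let $u^0\ge u^1\ge\cdots$ be positive capacity vectors, and let $P_l$ be the set of circulations with $0\le h\le u^l$. Put*

$$\delta_l=\max_{\tilde h\in P_{l-1}}\ \min_{h\in P_l}\ \sum_e\omega_e|\tilde h_e-h_e|,\qquad D=\sum_e\omega_eu^0_e .$$

*Then $\sum_{l\ge1}\delta_l=O(M^3V^2\log^22M)\cdot D$, whatever the multipliers are.*

*Proof.* We may assume that the sequence is finite. By the triangle inequality, inserting intermediate capacity vectors does not decrease the sum. So we may also assume $u^l\ge u^{l-1}/2$.

Let $\tilde h\in P_{l-1}$ attain $\delta_l$, and let $h^l$ be a point of $P_l$ nearest to it. By linear programming duality there are a vector $\nu$ and a potential $y^l$ such that $|\nu_e|\le\omega_e$, $\nu\cdot(\tilde h-h^l)=\delta_l$, and

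$$\nu_e+z_e(y^l)\le0\ \text{ if }h^l_e<u^l_e,\qquad \nu_e+z_e(y^l)\ge0\ \text{ if }h^l_e>0 .$$

In particular, $y^l$ is admissible for $(h^l,u^l)$. Using (4),

$$\delta_l=\sum_e(\nu_e+z_e(y^l))(\tilde h_e-h^l_e)\le\sum_e\big(\omega_e+z_e(y^l)^+\big)(u^{l-1}_e-u^l_e).$$

The terms with $\omega_e$ add up, over all $l$, to at most $D$.

By (5), both $y^l\vee0$ and $y^l\wedge0$ are admissible, and $z_e(y^l)^+=z_e(y^l\vee0)^++z_e(y^l\wedge0)^+$. The second summand reduces to the first by reversing the network. Give the reverse of $e$ the multiplier $1/\gamma_e$, the flow $\gamma_eh_e$, the capacity $\gamma_eu_e$ and the weight $\omega_e/\gamma_e$, and negate the potentials. This preserves admissibility, $H$, $D$ and the products $z_eu_e$.

It remains to fix an arc $e$, put $\zeta_l=z_e(y^l\vee0)^+$, and estimate

$$S=\sum_l\zeta_l(u^{l-1}_e-u^l_e).$$

Let $l_1$ be the first index with $\zeta_l>0$. Let $l_{t+1}$ be the first index after $l_t$ with $\zeta_l\ge12\zeta_{l_t}$. Then

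$$S\le\sum_t12\,\zeta_{l_t}u_e^{l_t-1}\le24\sum_t\zeta_{l_t}u^{l_t}_e .$$

Discard every $l_t$ that has a successor with $u_e^{l_{t+1}}>u_e^{l_t}/2$. A discarded term is at most one sixth of the next term, so at least five sixths of the last sum remains. The remaining indices satisfy the assumptions of Lemma 4.4. Hence $S=O(|H|^2V^2D)$. Summing over the arcs and using (6) proves the theorem. □

## 5. Total movement and convergence of the method

Fix an optimal plan $x^*$, and let $v_i^*$ be its values of $v_i$. On the ranges of the variables define

$$\begin{aligned}
g_{ij}(\tau)&=c_{ij}(\tau)-c_{ij}(x^*_{ij})+\big(r_{ij}f_j'(x_j^*)-v_i^*\big)(\tau-x^*_{ij}),\\
g_j(\tau)&=f_j(\tau)-f_j(x_j^*)-f_j'(x_j^*)(\tau-x_j^*).
\end{aligned}$$

These $N$ functions are convex and vanish at $x^*$. By convexity and $w(x^*)=0$, they are nonnegative. On every plan their linear terms cancel, so

$$f(x)-f^*=\sum_{i,j}g_{ij}(x_{ij})+\sum_jg_j(x_j). \tag{11}$$

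Choose $s_0>\max_x f(x)-f^*$ and put $s_l=2^{-l}s_0$. For each variable, the values at which its function $g$ is at most $s_l$ form an interval containing its optimal value. Let $B_l$ be the set of plans whose variables all lie in these intervals.

We describe $B_l$ by circulations. The nodes are the supply points, the destinations and a root, which also stands for the slack column. Each variable gives two opposite arcs.

| Change from $x^*$ | Arc | Flow | Multiplier | Weight |
|---|---|---|---|---|
| $x_{ij}$ increases by $\tau$ | $i\to j$ | $\tau$ | $r_{ij}$ | $1/2$ |
| $x_{ij}$ decreases by $\tau$ | $j\to i$ | $r_{ij}\tau$ | $1/r_{ij}$ | $1/(2r_{ij})$ |
| $x_j$ increases by $\tau$ | $j\to$ root | $\tau$ | $1$ | $0$ |
| $x_j$ decreases by $\tau$ | root $\to j$ | $\tau$ | $1$ | $0$ |

Table 1: *The network of deviations from an optimal plan*

The capacities $u^l$ are the largest flows allowed by the intervals defining $B_l$. By continuity, a capacity is either positive for all $l$ or zero for all $l$. In the latter case we delete the arc.

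Every plan in $B_l$ gives a circulation in $P_l$. Conversely, every circulation in $P_l$ gives a plan in $B_l$, by subtracting decreases from increases. The distance between two plans is at most the weighted distance between circulations that represent them. The parameters of Section 4 satisfy

$$V=m+n+1,\qquad M\le2N,\qquad D\le(n+1)A/2. \tag{12}$$

**Lemma 5.1.** *Let $x^0,x^1,\dots$ be a finite or infinite sequence of plans with $\theta$-efficient steps, and let $b=\lceil\log_24N\rceil$. Then*

$$\sum_t\|x^{t+1}-x^t\|\le\frac{4b}\theta\sum_{l\ge1}\delta_l .$$

*Proof.* Let $x$ be a plan with $s_{l+1}<f(x)-f^*\le s_l$. By (11), $x\in B_l$. So some $x'\in B_{l+b}$ satisfies $\|x-x'\|\le\delta_{l+1}+\dots+\delta_{l+b}$. Again by (11), $f(x')-f^*\le Ns_{l+b}\le s_l/4$. Inequality (2) now gives

$$s_l/4\le w(x)\,(\delta_{l+1}+\dots+\delta_{l+b}).$$

The steps that start at such plans lower the objective by at most $s_l$ altogether. By (3), their total length is at most $4\theta^{-1}(\delta_{l+1}+\dots+\delta_{l+b})$. Summing over $l$ proves the lemma. □

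**Theorem 5.2.** *Run either the safeguarded method, with $\theta=1/4$, or the unmodified method on costs covered by Lemma 3.1, with the $\theta$ given there. Let $\Lambda$ be the total amount moved.*

*(a) For all supplies and multipliers, $\Lambda$ satisfies (1).*

*(b) If all multipliers equal $1$, then $\Lambda\le4\theta^{-1}\lceil\log_24N\rceil(2n+1)\min\{m,n+1\}\,A$.*

*(c) The method either stops at an optimal plan, or its plans converge to an optimal plan. For every $\varepsilon>0$ it reaches a plan with $w(x)<\varepsilon$.*

*Parts (a) and (b) hold for every sequence of $\theta$-efficient steps, from any initial plan.*

*Proof.* Part (a) follows from Lemma 5.1, Theorem 4.5 and (12).

In case (b), a circulation is a sum of flows on simple directed cycles. Each cycle has weight at most $\min\{m,n+1\}$. A violated capacity can be restored by reducing the flows on cycles through its arc, so

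$$\delta_l\le\min\{m,n+1\}\sum_e(u_e^{l-1}-u_e^l).$$

Since $\sum_eu_e^0\le(2n+1)A$, Lemma 5.1 gives (b).

For (c), suppose that the run is infinite. By (a), the plans converge to some $\bar x$ and the step lengths tend to zero. Suppose that $w(x^t)\ge\varepsilon>0$ for all $t$. We obtain a contradiction by counting, in the manner of Lin [9].

By uniform continuity there is $\tau_0>0$ such that, at every iteration, $\varphi(\tau)\ge w(x^t)/2$ for all feasible $\tau\le\tau_0$. A step shorter than $\tau_0/2$ therefore neither ends at a zero of $\varphi$ nor results from halving. Hence every sufficiently late step empties a cell.

Let $\bar k_{ij}$ be the derivatives at $\bar x$. In every sufficiently late step, the value of $\bar k$ at the emptied cell exceeds its value at the receiving cell by at least $\varepsilon/2$. So the sum of $\bar k_{ij}-\min\bar k$ over the positive cells falls by at least $\varepsilon/2$ in each such step. This is impossible, as the sum is nonnegative.

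Thus $\inf_tw(x^t)=0$. By (2), $f(x^t)-f^*\le A\,w(x^t)$. Since $f(x^t)$ is decreasing, $f(\bar x)=f^*$. □

## 6. Illustrative examples

The first example shows that the factor in (1) must grow with the size of the problem.

**Proposition 6.1.** *For every $n$ there is an instance with $m=n+1$, increasing linear transportation costs and convex quadratic destination costs, on which the unmodified method has $\Lambda\ge nA/2$.*

*Proof.* Number the rows $0,\dots,n$. Let $a_0=1$ and $a_i=1/n$ for $i\ge1$, so that $A=2$. Put $K=2n$ and $q_j=(4K)^{-j}$. Let $r_{jj}=K$, and let all other multipliers be $1$. Take

$$f_j(\tau)=\tfrac12q_j(\tau-2)^2-2\tau,\qquad c_{0j}(\tau)=\tau,\qquad c_{jj}(\tau)=2K(1-q_j)\tau,$$

and $c_{ij}(\tau)=3\tau$ on the remaining routes. Those routes always have $k_{ij}>0$, so they are never used. On the others,

$$k_{0j}=q_j(x_j-2)-1,\qquad k_{jj}=Kq_j(x_j-4).$$

Initially $w_0=1+2q_1$ is the largest indicator, and row $0$ sends its unit to destination $1$.

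Suppose that this unit is at destination $j<n$, that rows $1,\dots,j-1$ have shipped everything, and that the other rows have shipped nothing. Then $w_i=0$ for $i<j$, $w_j=3Kq_j$, and $w_i\le q_j$ for $i>j$. So row $j$ is chosen. It ships everything, and $x_j$ becomes $3$.

Now $w_0=q_j+2q_{j+1}$ is the largest indicator. Row $0$ moves its whole unit to destination $j+1$, because even after that move $k_{0j}=-1>k_{0,j+1}$. By induction, the unit is moved $n$ times. □

The second example shows that Theorem 4.5 depends on the network structure.

**Proposition 6.2.** *For every $k\ge1$ there are a linear subspace $\mathcal L$ in $O(k^2)$ variables and a nonincreasing sequence of positive capacity vectors, with entries at most $2$, with the following property. The $\ell_1$ Hausdorff distances between consecutive polytopes $\{h\in\mathcal L\mid0\le h\le u\}$ add up to at least $2^{k-2}$.*

*Proof.* Take as *labels* the pairs $(l,b)$ with $1\le l\le k$ and $0\le b\le3$, together with a symbol $*$. For each label $\iota$ introduce variables $s^0_\iota\in[0,1]$ and $t^l_{\iota b}\in[0,1]$. For $l\ge1$ write

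$$s^l_\iota=\sum_{b=0}^3\epsilon_l^{\,b}\,t^l_{\iota b},\qquad\text{where }\epsilon_l=2^{-4^{k-l}}.$$

For a word $\sigma\in\{0,1,2,3\}^k$ put $C_l=\prod_{i\le l}\epsilon_i^{\sigma_i}$, with $C_0=1$. Define a polytope by

$$t^l_{\iota b}\ge s^{l-1}_\iota+s^{l-1}_{(l,b)}-C_{l-1}\quad\text{for all }l,\iota,b,\qquad s^k_*\le C_k .$$

To obtain the stated form, replace each $C_l$ by a variable of capacity $C_l$ and add slack variables of capacity $2$. As $\sigma$ runs through the words in lexicographic order, no $C_l$ increases, and $C_k$ is halved each time.

Call $*$ and the labels $(l,\sigma_l)$ *active*. Set $s^0_\iota=1$ for the active labels and $0$ for the others, and choose the least feasible variables $t$, level by level. Then $s^l_\iota$ equals $C_l$ for the active labels and $0$ for the others, so this point is feasible.

If any point of the same polytope has $s^0_\iota\ge1-\delta$ for all active labels, induction gives $s^l_\iota\ge(1-2^l\delta)C_l$ for these labels. The next polytope is contained in this one and satisfies $s^k_*\le C_k/2$. Its distance from our point is therefore at least $2^{-k-1}$. There are $4^k-1$ consecutive pairs, and $(4^k-1)2^{-k-1}\ge2^{k-2}$. □

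## 7. Conclusion

For convex polynomial costs of bounded degree, the Equalization Method moves an average unit of good only polynomially many times in $m$ and $n$. Neither the conditioning of the costs nor the multipliers affect this bound. With step halving, the same is true for all differentiable convex costs. In both cases the whole sequence of plans converges, even if the optimum is not unique.

Two questions remain open. First, there is a wide gap between the linear lower bound of Proposition 6.1 and the polynomial in (1), which we have not tried to optimize. Second, we have not proved a cost-independent bound for the unmodified method with arbitrary convex costs. There an exact step may continue for a long distance with almost no gain, so that (3) fails for any fixed $\theta$.
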